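\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\Arot}{\mathbf{A}^{\mathrm{rot}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sign}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{How Intransitive Can a Rank $d$ Tournament Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low dimensional node representations are used to model preferences that contain cycles. We determine how much transitivity such a model must nevertheless retain. Let $\alpha(n,d)$ be the largest size of a transitive sub-tournament that is guaranteed in every tournament on $n$ nodes represented in $d$ dimensions. We prove that, uniformly in $n$ and $d$,
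\[
\log\alpha(n,d)=\Theta\Big(\log\log n+\Big(\frac{\log^2 n}{d}\Big)^{1/3}+\frac{\log n}{d^{2/3}}\Big).
\]
The same formula holds for the largest clique or independent set in graphs of sign rank $d$. Thus the Erd\H{o}s--Hajnal exponent of both classes is $\Theta(d^{-2/3})$, whereas the theorem of Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir gives $\Omega(1/d)$. The lower bound uses a square root law for sign rank: a matrix of sign rank $d$ has a nearly monochromatic rectangle of density $e^{-O(\sqrt d)}$. The matching examples are built from Gaussian representations. Dually, we find, up to a constant factor, the number of dimensions needed to avoid transitive sub-tournaments of a given size.
\end{abstract}

\section{Introduction}

This paper measures the intransitivity that a representation of given dimension can express. A tournament $\bT$ has \emph{rank at most $d$}, or is \emph{represented in $d$ dimensions}, if there is a real skew symmetric matrix $\bM$ of rank at most $d$ such that $i$ beats $j$ exactly when $M_{ij}>0$. Rajkumar, Veerathu and Mir \cite{RVM} asked what structure this algebraic condition imposes. They showed that rank $2$ is equivalent to local transitivity, so that a rank $2$ tournament always has a consistent ranking of half of its nodes. For higher rank they exhibited forbidden sub-tournaments coming from doubly regular tournaments.

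The reason for raising the dimension of a preference model is to escape from rankings. A basic measure of how far it escapes is the size $\alpha(\bT)$ of the largest transitive sub-tournament, that is, of the largest set of nodes that can be ranked without an upset. This is linear in the number $n$ of nodes at rank $2$, and can be logarithmic when the rank is unrestricted. We study the whole range in between.

\emph{1) How large a transitive sub-tournament must a tournament of rank $d$ on $n$ nodes contain?}

\emph{2) How many dimensions are needed to represent some tournament on $n$ nodes in which at most $t$ nodes can be ranked consistently?}

Let $\alpha(n,d)$ be the minimum of $\alpha(\bT)$ over tournaments on $n$ nodes of rank at most $d$, and put
\[
\Phi(n,d)=\log\log n+\Big(\frac{\log^2 n}{d}\Big)^{1/3}+\frac{\log n}{d^{2/3}}.
\]
Our main theorem settles the first question up to absolute constants in the exponent.

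\begin{theorem}\label{thm:main}\textbf{(Transitivity Forced by Rank $d$)}
There are absolute constants $c,C>0$ such that, for all $n\ge3$ and $d\ge2$,
\[
c\,\Phi(n,d)\le\log\alpha(n,d)\le C\,\Phi(n,d).
\]
In particular, every tournament on $n$ nodes of rank at most $d$ has a transitive sub-tournament on at least $n^{c\,d^{-2/3}}$ nodes, and the order $d^{-2/3}$ of the exponent is best possible.
\end{theorem}

The answer to the second question follows by inversion (Corollary \ref{cor:dim}). For example, when $t$ is a large fixed power of $\log n$, the necessary and sufficient dimension is of order $\log^2 n/(\log\log n)^3$. Our lower bound does not use skew symmetry, and we obtain the same formula for graphs of sign rank $d$ (Theorem \ref{thm:graphs}).

The exponent $2/3$ arises as follows. The classical argument finds two sets of nodes, one of which beats the other completely, and recurses in both. Each doubling of the ranking then costs a factor $e^{\Theta(d)}$ in the number of nodes. We show that if an $e^{-L}$ fraction of upsets is tolerated, the cost drops to $e^{O(\sqrt{dL})}$. This accuracy is enough for about $L$ consecutive doublings. We then show that a single further payment of $e^{O(d)}$ protects all the earlier splits for the next $L$ doublings. The two costs balance when $L\sqrt{dL}=d$, which gives $d^{1/3}$ doublings for a factor $e^{O(d)}$. For Gaussian representations we prove that the cost $e^{\Theta(L\sqrt{dL})}$ cannot be avoided.

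\textbf{Organization of the Paper:} Section \ref{sec:rel} describes earlier work, and Section \ref{sec:prelim} lists the definitions and standard results that we use. Section \ref{sec:charts} constructs one approximate split, and Section \ref{sec:lower} combines many of them to prove the lower bound in Theorem \ref{thm:main}. Section \ref{sec:upper} proves the upper bound. Section \ref{sec:dual} treats the second question and the consequences for sign rank, and Section \ref{sec:conc} concludes. Two lemmas are proved in the Appendix.

\section{Related Work}\label{sec:rel}

We group the closest results, and the sources of the ideas we borrow, by subject.

\textbf{Low Rank Preference Models:} Vector models for intransitive comparisons were proposed in \cite{CJ,RA}, among other places. The structural study of the resulting tournament classes is due to \cite{RVM}, whose terminology we follow. Transitive sub-tournaments have also been studied for a different model, the majority tournaments of a few voters \cite{MSW}.

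\textbf{Ramsey Properties and Dimension:} Alon, Pach, Pinchasi, Radoi\v{c}i\'c and Sharir \cite{APPRS} proved that a matrix of sign rank $d$ has a monochromatic rectangle on a $2^{-d-1}$ fraction of its rows and of its columns. See \cite{FPS,HHPTZ,BHKR} for other proofs and extensions. Recursion gives $\alpha(n,d)\ge n^{\Omega(1/d)}$, and likewise for graphs. This is the best earlier bound that we know. The bounds obtained through VC dimension in \cite{SWZ} apply to larger classes but have smaller exponents. For graphs defined by zero patterns of polynomials, Sudakov and Tomon \cite{STalg} obtain an exponent that is also inverse linear in the dimension. In the other direction, substituting a random tournament on $d$ nodes into itself gives the exponent $O(\log\log d/\log d)$. Random geometric graphs in dimension of order $\log^2 n$ underlie the Ramsey lower bounds of Ma, Shen and Xie \cite{MSX}.

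\textbf{Margins and Large Rectangles:} Lovett \cite{Lovett} proved a square root law for rectangles in Boolean matrices of low \emph{rank}. Rothvoss \cite{Rothvoss} reproved it by hyperplane rounding, which we use in Lemma \ref{lem:conc}, and Sudakov and Tomon \cite{STdisc} sharpened it by a density increment. These arguments rely on the low rank matrix itself being Boolean. For sign rank, Forster's theorem \cite{Forster} supplies only an average margin of $1/d$ (see \cite{HHPTZ}). We raise this margin by alternating density increments with changes of coordinates. Grothendieck's inequality enters as in \cite{LS}.

\textbf{Gaussian Inner Products:} Lemma \ref{lem:sep} is related to the anti-concentration inequality of Chakrabarti and Regev \cite{CR}. We combine it with the container method of Kleitman and Winston \cite{KW}, and with the fact that a linear order on $r$ elements has margin $O(1/\log r)$ (see \cite{FSSS}), which we use in the form of Hilbert's inequality.

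\section{Preliminaries}\label{sec:prelim}

\textbf{Tournaments and Representations:} For even $d$, let $\Arot$ be the block diagonal matrix with $d/2$ blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and write $\omega(x,y)=x^T\Arot y$. A tournament has rank at most $d$ exactly when there are vectors $\bh_i\in\R^d$ with $\omega(\bh_i,\bh_j)>0$ whenever $i$ beats $j$. The function $\alpha(n,d)$ is nondecreasing in $n$ and nonincreasing in $d$. Every tournament on $n$ nodes satisfies $\alpha(\bT)\ge\log_2 n$ \cite{EM}.

\textbf{Configurations and Decomposable Sets:} A \emph{configuration in dimension $d$} consists of a finite set $V$ of nodes, vectors $\bh_a\in\R^d$ for $a\in V$, and a $d\times d$ matrix $\Omega$. We require that any $d$ or fewer of the vectors are linearly independent, and that $M_{ab}:=\bh_a^T\Omega\bh_b\ne0$ for $a\ne b$. Independence can always be arranged by a small perturbation that preserves the signs of these entries. So a tournament of rank at most $d$ gives a configuration in dimension $d$, and the dimension of a configuration may be increased without changing its signs. We always take $d\ge2$.

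A subset of $V$ is \emph{decomposable} if it is a singleton, or is the disjoint union of decomposable sets $A,B$ such that $M$ has constant sign on $A\times B$. Every pair is decomposable. In a tournament, decomposable sets are transitive.

\textbf{Rectangles:} The \emph{density} of a rectangle $A'\times B'\subseteq A\times B$ is $|A'||B'|/(|A||B|)$. Averages and probabilities over finite sets refer to the uniform measure. For a real matrix $F$ on $A\times B$, let $\|F\|_\square$ be the maximum of $|\E[F\,1_{A'\times B'}]|$ over all rectangles.

\textbf{Classical Tools:} We use four standard results.
\begin{itemize}
\item[(T1)] (Forster \cite{Forster}) Given at least $d$ vectors $\bh_a\in\R^d$, any $d$ of which are independent, there is an invertible $P$ such that $x_a=P\bh_a/|P\bh_a|$ satisfies $\E_a\,x_ax_a^T=I/d$.
\item[(T2)] (Grothendieck's inequality, with constant below $2$ \cite{Krivine}) If $|x_a|,|y_b|\le1$, then $|\E[F_{ab}\ip{x_a}{y_b}]|\le8\|F\|_\square$ for every real matrix $F$.
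\item[(T3)] (Sign patterns \cite[Theorem 6.2.1]{Mat}) A list of $s\ge m$ real polynomials of degree at most $D$ in $m$ variables takes at most $(50Ds)^m$ sign patterns in $\{-,0,+\}^s$.
\item[(T4)] (Hilbert's inequality \cite{HLP}, applied to each coordinate) For vectors $\xi_1,\dots,\xi_r,\zeta_1,\dots,\zeta_r$,
\[
\Big|\sum_{a\ne b}\frac{\ip{\xi_a}{\zeta_b}}{b-a}\Big|\le\pi\Big(\sum_a|\xi_a|^2\Big)^{1/2}\Big(\sum_b|\zeta_b|^2\Big)^{1/2}.
\]
\end{itemize}

\textbf{Gaussian Measure:} Let $\gamma$ be the standard Gaussian measure on $\R^d$. We have $\gamma\{|x|>2\sqrt d\}\le e^{-d/2}$. For a set $U$ of positive measure, let $\gamma_U$ be $\gamma$ conditioned on $U$, and let $b_U$ be its mean.
\begin{itemize}
\item[(G1)] (Talagrand \cite{Tal}) There is a coupling of $X\sim\gamma_U$ and $G\sim\gamma$ with $\E|X-G|^2\le2\log(1/\gamma(U))$. In particular $|b_U|^2\le2\log(1/\gamma(U))$.
\item[(G2)] If $K$ is convex and $Y\sim\gamma_K$, then $\E e^{\ip{t}{Y-b_K}}\le e^{|t|^2/2}$ for all $t\in\R^d$. Indeed, $\E e^{\ip tY}=e^{|t|^2/2}\gamma(K-t)/\gamma(K)$, and $\log\gamma(K-t)$ is concave \cite{Prekopa} with gradient $b_K$ at $t=0$.
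\item[(G3)] Let $G,H\sim\gamma$ be jointly Gaussian with $\E GH^T=-\eta I$, where $0<\eta\le1/2$. Their mutual information is $I(G;H)=-\frac d2\log(1-\eta^2)\le d\eta^2$. For vector valued functions $f,g$ of mean zero, the Hermite expansion gives $|\E\ip{f(G)}{g(H)}|\le\eta\|f\|_2\|g\|_2$.
\item[(G4)] (Variational formula for relative entropy) If $X',Y'$ are independent and have the laws of $X,Y$ respectively, then $\E F(X,Y)\le I(X;Y)+\log\E e^{F(X',Y')}$ for integrable $F$.
\end{itemize}

\textbf{Remark on Notation:} Logarithms are natural unless a base is shown, and $|x|$ is the Euclidean norm of a vector $x$. All implied constants are absolute. The constants $c,C$ may change between occurrences, while $C_1,C_2$ are fixed and $d_0$ is a sufficiently large absolute constant.

\section{Charts, Margins and Approximate Splits}\label{sec:charts}

The aim of this section is to find two large sets between which almost all entries of $M$ have the same sign, with a margin to spare. Fix a configuration in dimension $d$. A margin depends on a choice of coordinates, which we record as follows.

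\begin{definition}
Let $A,B\subseteq V$ be disjoint. A \emph{chart} on $A\times B$ is a family of vectors $x_a=t_aP\bh_a$ $(a\in A)$ and $y_b=t_bQ\bh_b$ $(b\in B)$, where the scalars $t_a,t_b$ are positive and the $d\times d$ matrices $P,Q$ satisfy $P^TQ=\pm\Omega$.
\end{definition}

If $\ip{x_a}{y_b}$ is positive throughout a rectangle, then $M$ has constant sign on that rectangle. Our first lemma obtains an average margin $\rho$ at a cost exponential in $d\rho$.

\begin{lemma}\label{lem:margin}
Let $X,Y\subseteq V$ be disjoint and nonempty with $|X|\ge d$, and let $0<\rho\le1/100$. There is a rectangle in $X\times Y$ of density at least $e^{-C(d\rho+\log d)}$ carrying a chart with $|x_a|,|y_b|\le1$ and $\E\ip{x_a}{y_b}\ge\rho$.
\end{lemma}

\begin{proof}
Apply (T1) to $X$ to obtain $P$ and $x_a$, and let $y_b$ be the unit vector in the direction of $P^{-T}\Omega\bh_b$. Write $N_{ab}=\ip{x_a}{y_b}$. Then $\E N^2=1/d$, so $\|N\|_\square\ge1/(8d)$ by (T2). As $|N|\le1$, there is a rectangle of density at least $1/(8d)$ on which the mean of $N$ has absolute value at least $1/(8d)$. Pass to it, and negate all $y_b$ if this mean is negative.

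We now maintain a rectangle $A\times B$ and a chart in the unit ball whose matrix $N$ has mean $S\ge1/(8d)$. Put $\delta=10^{-5}$. While $S<\rho$, let $\kappa=\|N-S\|_\square$ and perform one of two steps.

\emph{Case 1: $\kappa\ge\delta/d$.} A rectangle attaining $\kappa$ cuts $A\times B$ into four rectangles $R$, and the four numbers $\E[(N-S)1_R]$ sum to zero. One of them is therefore at least $\kappa/3$. Pass to that rectangle. Its density $\beta$ and mean $S'$ satisfy $\beta(S'-S)\ge\delta/(3d)$. Hence
\begin{equation}\label{eq:inc}
S'-S\ge\frac{\delta}{3d},\qquad \beta\ge\frac{\delta}{3d},\qquad \log\frac1\beta\le\frac1\beta\le\frac{3d}{\delta}(S'-S).
\end{equation}

\emph{Case 2: $\kappa<\delta/d$.} By (T2), $\E(N-S)^2=\E[(N-S)N]\le8\delta/d$. The matrix $N-S$ has rank at most $2d$. By Cauchy--Schwarz, the sum of the singular values of $N/\sqrt{|A||B|}$ is at most $S+\sqrt{16\delta}<1/40$.

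Let $\Sigma=\E x_ax_a^T+\varepsilon I$ and $\Sigma'=\E y_by_b^T+\varepsilon I$, and take a singular value decomposition $\Sigma^{1/2}\Sigma'^{1/2}=U\Delta W^T$. At $\varepsilon=0$ this product has the same nonzero singular values as $N/\sqrt{|A||B|}$. So $\operatorname{tr}\Delta<1/40$ for a small $\varepsilon>0$. The invertible matrix $\Gamma=\Delta^{1/2}U^T\Sigma^{-1/2}$ satisfies
\[
\Gamma\Sigma\Gamma^T=\Gamma^{-T}\Sigma'\Gamma^{-1}=\Delta .
\]
Replace $x_a$ by $\Gamma x_a$ and $y_b$ by $\Gamma^{-T}y_b$. This leaves $N$ unchanged and makes $\E|x_a|^2$ and $\E|y_b|^2$ less than $1/40$. Delete the rows and columns whose vectors have squared norm above $1/2$. The remaining rectangle has density at least $(19/20)^2>0.9$, and mean at least $S-\kappa/0.9\ge3S/4$. Now multiply all vectors by $\sqrt2$. They lie in the unit ball, and the mean is at least $3S/2$.

Both steps increase $S$, and the process stops. Case 2 occurs $O(\log d)$ times and loses a constant factor in density each time. By \eqref{eq:inc}, the steps of Case 1 that end with $S'<\rho$ lose a factor of at most $e^{3d\rho/\delta}$ in total. A final step of Case 1 loses at most a factor $3d/\delta$.
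\end{proof}

The next lemma, proved in the Appendix, converts an average margin into a margin for almost all pairs. It also controls the large values of the inner product, which will matter in Section \ref{sec:lower}.

\begin{lemma}\label{lem:conc}
Let $N_{ab}=\ip{x_a}{y_b}$, where $|x_a|,|y_b|\le1$, and suppose that $\E N\ge\rho>0$. For every $L\ge1$ there are a number $z\ge\rho/13$ and a rectangle of density at least $e^{-1260L/\rho}$ on which $Z=N/z$ satisfies
\[
\Pr[Z\le1]\le e^{-L}\qquad\text{and}\qquad\E e^{L|Z|/2}\le2e^{6L}.
\]
\end{lemma}

The costs in the two lemmas balance when $\rho$ is of order $\sqrt{L/d}$. To iterate the resulting split, we choose it at random in such a way that no node is much favoured.

\begin{lemma}\label{lem:split}\textbf{(Splitting Lemma)}
There is an absolute constant $C_1$ with the following property. Let $d\ge d_0$, $10\le L\le d$ and $p=C_1\sqrt{dL}$, and let $W\subseteq V$ have at least $e^p$ nodes. There is a random pair of disjoint sets $A,B\subseteq W$, with a chart $Z_{ab}=\ip{x_a}{y_b}$, such that always
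\begin{itemize}
\item[(a)] $|A|=|B|\ge e^{-p}|W|$ and $|x_a|,|y_b|\le d$;
\item[(b)] $\Pr_{a,b}[Z_{ab}\le1]\le12e^{-L}$;
\item[(c)] the average of $e^{L|Z|/2}$ in each row and in each column is at most $e^{7L}$.
\end{itemize}
Moreover, a uniform element of the random set $A$ equals any given node with probability at most $4/|W|$, and the same holds for $B$.
\end{lemma}

\begin{proof}
Put $s=\lceil e^{-p}|W|\rceil\le2e^{-p}|W|$. We first find a pair of $s$-element sets satisfying (a)--(c) inside any $W'\subseteq W$ with $|W'|\ge|W|/2$. Divide $W'$ into two sets of size at least $|W|/5\ge d$. Apply Lemmas \ref{lem:margin} and \ref{lem:conc} with $\rho=\sqrt{L/d}/100$. The resulting rectangle has density $e^{-O(\sqrt{dL})}$, so both of its sides have at least $2s$ nodes if $C_1$ is large. Divide the vectors by $\sqrt z$. Their norms are then at most $(1300\sqrt d)^{1/2}\le d$.

Choose $2s$ rows and $2s$ columns at random. By Markov's inequality, some choice has $\Pr[Z\le1]\le3e^{-L}$ and $\E e^{L|Z|/2}\le6e^{6L}$. In this square, keep the $s$ rows and the $s$ columns with the smallest averages of $e^{L|Z|/2}$. These averages are at most $12e^{6L}$ before the restriction and at most $24e^{6L}\le e^{7L}$ after it. The fraction of entries with $Z\le1$ grows by a factor of at most $4$. This gives (a)--(c).

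Remove such pairs from $W$ one after another until more than half of $W$ has been used. This produces more than $|W|/(4s)$ disjoint pairs. Choose one of them uniformly.
\end{proof}

\section{Rank $d$ $\Longrightarrow$ Large Transitive Sub-tournaments}\label{sec:lower}

We now apply the Splitting Lemma along a binary tree. After about $L$ levels there are too many pairs of branches for a union bound. To go deeper, we periodically shrink each set in the charts of \emph{all} its ancestors. Treating $m$ charts separately would cost $e^{O(md)}$. The following lemma shows that they can share one payment, because the charts are linear images of the same vectors up to scalar factors. Its proof is in the Appendix.

\begin{lemma}\label{lem:cover}\textbf{(Covering Many Charts at Once)}
Let $1\le m\le d\le R$, $0<\theta<1$ and $W\subseteq V$. For $j\le m$ and $a\in W$, let $x_j(a)=t_j(a)P_j\bh_a\in\R^d$, where $t_j(a)>0$ and $|x_j(a)|\le R$. Let $\|\cdot\|_j\le R|\cdot|$ be a seminorm in which $x_j(W)$ has diameter at most $1$. Then $W$ can be partitioned into at most $(13/\theta)^d(R/\theta)^{Cm}$ classes $W'$ such that every $x_j(W')$ has diameter at most $\theta$ in $\|\cdot\|_j$.
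\end{lemma}

\begin{proposition}\label{prop:tree}
There is an absolute constant $C_2\ge1$ with the following property. Consider a configuration on $n$ nodes in dimension $d\ge d_0$, and integers $1\le\ell\le d^{1/3}$ and $1\le k\le\min(\ell,2\log d)$.
\begin{itemize}
\item[(i)] If $\log n\ge C_2\big(k\ell^{3/2}\sqrt d+(k-1)d\big)$, there is a decomposable set of size at least $2^{k\ell-1}$.
\item[(ii)] If $\log n\ge C_2d\log d$, there are $2^{k\ell-1}$ disjoint sets, each of size at least $d^{-C_2d}n$, such that any union of decomposable subsets, one from each set, is decomposable.
\end{itemize}
\end{proposition}

\begin{proof}
Put $L=20\ell$, $p=C_1\sqrt{dL}$ and $\theta=1/1000$. Take the complete binary tree of depth $k\ell$. Its vertices at depths $\ell,2\ell,\dots,k\ell$ are called \emph{checkpoints}.

\emph{The construction.} We assign a random set $W_\tau$ to each vertex $\tau$, starting with $V$ at the root and using fresh randomness at each vertex. At an internal vertex $\tau$, apply Lemma \ref{lem:split} to $W_\tau$. Send the two sets $A_\tau$ and $B_\tau$ to the left and right child. A child which is a checkpoint but not a leaf \emph{refines} the set it receives, as described below. Every other child keeps the set it receives.

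Using the chart $(x_a),(y_b)$ at $\tau$, define
\[
\|x\|_\tau=\inf\big\{t>0:\ \E_{b\in B_\tau}\,e^{L|\ip x{y_b}|/(2t)}\le e^{7L}\big\}.
\]
This is the gauge of a closed symmetric convex neighbourhood of the origin, so it is a seminorm. Parts (a) and (c) of Lemma \ref{lem:split} give $\|x\|_\tau\le d|x|$ and $\|x_a\|_\tau\le1$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\|x\|_\tau\le t\quad\Longrightarrow\quad\Pr_{b\in B_\tau}\big[|\ip x{y_b}|\ge u\big]\le e^{7L-Lu/(2t)}.
\end{equation}
The \emph{$\tau$-diameter} of a subset of $A_\tau$ is the diameter of its vectors $x_a$ in this seminorm. For subsets of $B_\tau$ we define it symmetrically, using the vectors $y_b$ and averaging over $A_\tau$. It is always at most $2$.

Refinement maintains the following property.
\begin{equation}\label{eq:diam}
\text{If a non-leaf $\nu$ is an $i$th checkpoint strictly below $\tau$, then $W_\nu$ has $\tau$-diameter at most $2\theta^i$.}
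\end{equation}
Here checkpoints are counted along the path from $\tau$ to $\nu$. By induction, the set received by $\nu$ has $\tau$-diameter at most $2\theta^{i-1}$ for each proper ancestor $\tau$, where $i$ depends on $\tau$. Divide each seminorm by this bound and apply Lemma \ref{lem:cover}, with $m\le k\ell\le2d^{1/3}\log d$ and $R=d\cdot1000^k\le d^{15}$. As $d\ge d_0$, the number of classes is at most
\[
13000^d\,e^{O(d^{1/3}\log^2d)}\le e^{10d}/2 .
\]
Discard the classes containing less than an $e^{-10d}$ fraction of the received set. At least half of its nodes remain. Let $W_\nu$ be a remaining class, chosen with probability proportional to its size. This ensures \eqref{eq:diam}.

Along a path from the root to a leaf there are $k\ell$ splits and $k-1$ refinements. The construction is therefore possible if $\log n\ge k\ell p+10(k-1)d$, and every leaf set then has at least $ne^{-k\ell p-10(k-1)d}$ nodes. For large $C_2$, this condition follows from the hypothesis of (i). It also follows from that of (ii), since $k\ell p+10kd=O(d\log d)$. Finally, choose independently a uniform \emph{representative} $v_\nu\in W_\nu$ at every checkpoint $\nu$.

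\emph{The margin survives.} Call an internal vertex $\tau$ \emph{good} if its chart satisfies $Z(v_\nu,v_{\nu'})>3/4$ for every leaf $\nu$ in its left subtree and every leaf $\nu'$ in its right subtree. We show by chaining that $\tau$ is good with probability at least $1-e^{-10\ell}$.

Condition on the choices along the path to $\tau$, including the split at $\tau$. The two subtrees are then independent. Each has at most $2^{i\ell}$ vertices that are $i$th checkpoints below $\tau$. The law of a uniform element of the current set increases pointwise by a factor of at most $4$ in a split and at most $2$ in a refinement. Hence the representative of an $i$th checkpoint has law at most $8^{i\ell}$ times the uniform law on $A_\tau$ or $B_\tau$, according to its side.

By Lemma \ref{lem:split}(b), the probability that $Z(v_\nu,v_{\nu'})\le1$ for some first checkpoints $\nu$ on the left and $\nu'$ on the right is at most
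\[
4^\ell\cdot64^\ell\cdot12e^{-20\ell}\le e^{-11\ell}.
\]
Next let $i\ge1$. Let $\nu,\nu'$ be $(i+1)$th checkpoints on the left and right, and let $\mu,\mu'$ be the $i$th checkpoints above them. Then
\[
Z(v_\nu,v_{\nu'})-Z(v_\mu,v_{\mu'})=\ip{x_{v_\nu}-x_{v_\mu}}{y_{v_{\nu'}}}+\ip{x_{v_\mu}}{y_{v_{\nu'}}-y_{v_{\mu'}}}.
\]
Both $v_\nu$ and $v_\mu$ lie in $W_\mu$, so $\|x_{v_\nu}-x_{v_\mu}\|_\tau\le2\theta^i$ by \eqref{eq:diam}. Condition on the left subtree and apply \eqref{eq:tail}. The first term on the right has absolute value at least $2^{-i}/8$ with probability at most
\[
8^{(i+1)\ell}\exp\big(7L-500^iL/32\big)\le8^{2i\ell}e^{-8iL}.
\]
Conditioning on the right subtree gives the same bound for the second term. Summing over both terms and over at most $4^{2i\ell}$ pairs $\nu,\nu'$ gives at most $2\cdot32^{2i\ell}e^{-160i\ell}\le e^{-150i\ell}$.

The total probability of these failures is at most $e^{-11\ell}+\sum_{i\ge1}e^{-150i\ell}\le e^{-10\ell}$. If none occurs, the value of $Z$ at every pair of leaf representatives on opposite sides exceeds $1-2\sum_{i\ge1}2^{-i}/8=3/4$. So $\tau$ is good.

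\emph{Proof of (i).} Call a leaf good if all its proper ancestors are good. A given leaf fails to be good with probability at most $k\ell e^{-10\ell}\le\ell^2e^{-10\ell}\le1/4$. In some outcome at least half of the leaves are good. Their representatives are distinct. At every vertex with good leaves on both sides, $M$ has constant sign between the representatives on the left and those on the right. Induction up the tree shows that the representatives of the good leaves form a decomposable set.

\emph{Proof of (ii).} Before choosing the representative of a leaf $\nu$, partition $W_\nu$ by Lemma \ref{lem:cover}. Use the charts of all its ancestors, the norm $|\cdot|/(2d)$, $R=d$, and $1/(8d^2)$ in place of $\theta$. There are at most $J=d^{O(d)}$ classes, and each has Euclidean diameter at most $1/(4d)$ in each of these charts. Let $W'_\nu$ be the class containing $v_\nu$. With probability at least $3/4$ it has at least $|W_\nu|/(4J)\ge d^{-C_2d}n$ nodes, provided $C_2$ is large. So in some outcome at least half of the leaves are good and have a class of this size.

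Let $\nu,\nu'$ be two such leaves, on the left and right of their last common ancestor. In the chart of that ancestor, all $a\in W'_\nu$ and $b\in W'_{\nu'}$ satisfy
\[
Z(a,b)\ge Z(v_\nu,v_{\nu'})-2\cdot d\cdot\frac1{4d}>\frac14 .
\]
The same induction up the tree completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}\textbf{(Lower Bound)}
Every configuration on $n\ge2$ nodes in dimension $d$ has a decomposable set of size at least
\[
\exp\Big(c\Big(\frac{\log^2n}{d}\Big)^{1/3}+c\,\frac{\log n}{d^{2/3}}\Big).
\]
\end{theorem}

\begin{proof}
We may assume $d\ge d_0$, by raising the dimension and decreasing $c$. The second term in the exponent is $(\log n/d)^{1/3}$ times the first. So it suffices to obtain the first term when $\log n\le2C_2d$, and the second when $\log n\ge2C_2d$.

Suppose that $\log n\le2C_2d$, and let $u=(\log n/(2C_2\sqrt d))^{2/3}\le d^{1/3}$. If $u<3$, a pair is a decomposable set of size at least $2^{u/3}$. Otherwise Proposition \ref{prop:tree}(i), with $k=1$ and $\ell=\lfloor u\rfloor$, gives one of size at least $2^{u-2}\ge2^{u/3}$.

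Suppose that $\log n\ge2C_2d$, and put $\ell=\lfloor d^{1/3}\rfloor$. We prove the bound $n^{c/d^{2/3}}$ by induction on $n$. If $\log n\le4C_2d\log d$, it follows from part (i) with $k=\lfloor\log n/(2C_2d)\rfloor$. For larger $n$, use part (ii) with $k=\lceil\log d\rceil$. The induction hypothesis applies to each of the resulting sets, and we obtain a decomposable set of size at least
\[
2^{k\ell-1}\big(d^{-C_2d}n\big)^{c/d^{2/3}}=2^{k\ell-1}e^{-cC_2d^{1/3}\log d}\,n^{c/d^{2/3}}\ge n^{c/d^{2/3}},
\]
when $c$ is a sufficiently small absolute constant.
\end{proof}

Together with $\alpha(\bT)\ge\log_2n$, this proves the lower bound in Theorem \ref{thm:main}.

\section{Gaussian Tournaments and Hilbert's Inequality}\label{sec:upper}

We now show that independent Gaussian vectors match the lower bound. The first step is a converse to Section \ref{sec:charts}: if inner products between two large sets are rarely negative, then the means of the sets have a large inner product.

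\begin{lemma}\label{lem:sep}
Let $400\le L\le d$. Let $U,K\subseteq\R^d$ have Gaussian measure at least $e^{-d/50}$, with $K$ convex. Suppose that every $x\in U$ satisfies $|x|\le2\sqrt d$ and $\gamma_K\{y:\ip xy\le0\}\le e^{-L}$. Then $\ip{b_U}{b_K}\ge\sqrt{dL}/128$.
\end{lemma}

\begin{proof}
Put $\lambda=\sqrt L/(4\sqrt d)$. Fix $x\in U$, let $Y\sim\gamma_K$, and write $\mu=\ip x{b_K}$. By (G2), $\E e^{t(\ip xY-\mu)}\le e^{2dt^2}$ for real $t$. If $\mu<0$, this gives $1/2\le\Pr[\ip xY>0]\le e^{-\mu^2/(8d)}$. Hence $\mu\ge-4\sqrt d$ in all cases. By Cauchy--Schwarz,
\begin{equation}\label{eq:mgf}
\E e^{-\lambda\ip xY}\le1+e^{-L/2}\big(\E e^{-2\lambda\ip xY}\big)^{1/2}\le1+e^{-L/2+\sqrt L+L/4}\le2 .
\end{equation}

Next we couple $X\sim\gamma_U$ and $Y\sim\gamma_K$ so that they are negatively correlated but share little information. Take $G,H$ as in (G3) with $\eta=\lambda/4$. Generate $X$ from $G$ and $Y$ from $H$ by the couplings in (G1), using independent randomness. By data processing, $I(X;Y)\le I(G;H)\le d\eta^2$. So (G4) and \eqref{eq:mgf} give
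\begin{equation}\label{eq:dv}
-\lambda\,\E\ip XY\le d\eta^2+\log2 .
\end{equation}
Write $\E[X\mid G]=b_U+G+f(G)$ and $\E[Y\mid H]=b_K+H+g(H)$. Then $f,g$ have mean zero, and $\|f\|_2,\|g\|_2\le\sqrt d/5$ by (G1). Expanding and using (G3),
\[
\E\ip XY\le\ip{b_U}{b_K}-\eta d+\eta d\Big(\frac15+\frac15+\frac1{25}\Big)\le\ip{b_U}{b_K}-\frac{\eta d}2 .
\]
Combining this with \eqref{eq:dv}, we get
\[
\lambda\ip{b_U}{b_K}\ge\frac{\lambda\eta d}2-d\eta^2-\log2=\frac L{256}-\log2\ge\frac L{512}.
\]
Dividing by $\lambda$ finishes the proof.
\end{proof}

A long ranking needs such a separation between all pairs of its parts. Hilbert's inequality shows that this costs a further factor of $L$.

\begin{proposition}\label{prop:gauss}
Let $d$ be even, $400\le L\le d^{1/3}$ and $\log n\le\sqrt d\,L^{3/2}/5000$. With positive probability, the tournament $\bT$ represented by $n$ independent standard Gaussian vectors in $\R^d$ has $\alpha(\bT)\le de^{2L}$.
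\end{proposition}

\begin{proof}
Put
\[
D=\sqrt d\,L^{3/2}/1000,\qquad q=\lceil2e^L\rceil,\qquad s=4\lceil De^L+1\rceil,\qquad m=qs.
\]
Then $1000\le D\le d/1000$ and $m\le24De^{2L}\le de^{2L}$. Let $X_1,\dots,X_m$ be independent standard Gaussian vectors. We bound the probability of the event $\mathcal E$ that $\omega(X_u,X_v)>0$ for all $u<v$.

Divide $[m]$ into consecutive blocks $I_1,\dots,I_q$ of size $s$, and write $\sigma_{ij}=\sgn(j-i)$. A set $F\subseteq[m]$ and the vectors $(X_u)_{u\in F}$ determine convex sets
\[
K_i=\{x:\ \sigma_{ij}\,\omega(x,X_u)>0\text{ for all $j\ne i$ and }u\in F\cap I_j\}.
\]
Call $j$ \emph{live} if $\gamma(K_j)\ge e^{-D}$. Let $U_i$ consist of the points $x\in K_i$ with $|x|\le2\sqrt d$ such that
\[
\gamma_{K_j}\{y:\sigma_{ij}\,\omega(x,y)\le0\}\le e^{-L}\qquad\text{for every live }j\ne i .
\]

\emph{Claim 1: For any $F$ and any vectors, fewer than $q/2$ of the sets $U_i$ have measure at least $e^{-D}$.}
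Suppose instead that $i_1<\dots<i_r$ are such indices, with $r\ge q/2\ge e^L$. They are all live. Let $\xi_a$ and $\zeta_a$ be the means of $\gamma_{U_{i_a}}$ and $\gamma_{K_{i_a}}$. By (G1), their squared norms are at most $2D$. The matrix $\Arot$ is orthogonal, so for $a\ne b$ Lemma \ref{lem:sep} applies to $U_{i_a}$ and $\sgn(b-a)\Arot K_{i_b}$. It gives $\sgn(b-a)\,\omega(\xi_a,\zeta_b)\ge\sqrt{dL}/128$. Also,
\[
\sum_{a\ne b}\frac1{|b-a|}=2r\sum_{j=2}^r\frac1j\ge r\log r\ge rL .
\]
By (T4),
\[
\frac{r\sqrt d\,L^{3/2}}{128}\le\sum_{a\ne b}\frac{\omega(\xi_a,\zeta_b)}{b-a}\le2\pi rD=\frac{2\pi}{1000}\,r\sqrt d\,L^{3/2}.
\]
This is a contradiction, since $256\pi<1000$.

\emph{Claim 2: On $\mathcal E$ there is a set $F$ with $|F|\le m/4$ such that, for all $i$ and all $u\in I_i\setminus F$, either $X_u\in U_i$ or $|X_u|>2\sqrt d$.}
Start with $F=\emptyset$. While some $u\in I_i\setminus F$ violates the conclusion, add it to $F$ and recompute the sets. On $\mathcal E$ we always have $X_u\in K_i$. So the violation means that adding $u$ multiplies $\gamma(K_j)$ by less than $1-e^{-L}$ for some live $j$. The sets $K_j$ only shrink, so this happens at most $De^L+1$ times for each $j$. The process stops with $|F|\le q(De^L+1)\le m/4$.

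Now fix $F$ with $|F|\le m/4$, and condition on $(X_u)_{u\in F}$. By Claim 1, at least $m/4$ indices outside $F$ lie in blocks with $\gamma(U_i)<e^{-D}$. Each of them satisfies the conclusion of Claim 2 with probability at most $e^{-D}+e^{-d/2}\le2e^{-D}$, independently of the others. Summing over $F$,
\[
\Pr[\mathcal E]\le2^m(2e^{-D})^{m/4}\le(3e^{-D/4})^m .
\]
As $n\le e^{D/5}$, the expected number of transitive sub-tournaments of $\bT$ on $m$ nodes is at most $n^m\Pr[\mathcal E]\le(3e^{-D/20})^m<1$.
\end{proof}

Proposition \ref{prop:gauss} reaches $n=e^{\Theta(d)}$. To go further we substitute a tournament into itself. Any number of substitutions costs only two dimensions.

\begin{lemma}\label{lem:sub}
Let $\bT$ have $n_0$ nodes and rank at most $d$, with $d$ even. For every $j\ge1$ there is a tournament $\bT_j$ on $n_0^j$ nodes of rank at most $d+2$ with $\alpha(\bT_j)\le\alpha(\bT)^j$.
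\end{lemma}

\begin{proof}
Let $\bT_1=\bT$, and obtain $\bT_{j+1}$ by replacing each node of $\bT$ by a copy of $\bT_j$. A transitive set meets at most $\alpha(\bT)$ copies, so $\alpha(\bT_j)\le\alpha(\bT)^j$.

On $\R^d\times\R$ put $\psi((x,t),(x',t'))=\omega(x,x')+t'-t$. The values of $\psi$ on any finite set form a skew symmetric matrix of rank at most $d+2$. If the vectors $\bh_a$ represent $\bT$, then the points $(\bh_a,0)$ realize $\bT_1$ under $\psi$. Suppose that a set $S$ realizes $\bT_j$, and define
\[
\phi_a(x,t)=\big(\bh_a+\varepsilon x,\ \varepsilon^2t-\varepsilon\,\omega(\bh_a,x)\big).
\]
Expanding gives $\psi(\phi_a(z),\phi_a(z'))=\varepsilon^2\psi(z,z')$. For $a\ne b$, the value $\psi(\phi_a(z),\phi_b(z'))$ tends to $\omega(\bh_a,\bh_b)$ as $\varepsilon\to0$. So $\bigcup_a\phi_a(S)$ realizes $\bT_{j+1}$ for small $\varepsilon>0$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
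Let $d'$ be the largest even integer not exceeding $\min(d-2,\log^2n)$. If $d'<400^3$, then $d$ or $n$ is bounded by an absolute constant, and the trivial bound $\alpha(n,d)\le n$ suffices. Assume that $d'\ge400^3$, so that $d'=\Theta(\min(d,\log^2n))$.

If $\log n\le d'/5000$, apply Proposition \ref{prop:gauss} in dimension $d'$ with
\[
L=\max\big\{400,\ (5000\log n/\sqrt{d'})^{2/3}\big\}\le d'^{1/3}.
\]
It gives $\log\alpha(n,d)\le\log d'+2L=O\big(\log\log n+(\log^2n/d)^{1/3}\big)$.

Otherwise apply it with $L=d'^{1/3}$ and $n_0=\lfloor e^{d'/5000}\rfloor$ nodes, obtaining $\bT$ with $\log\alpha(\bT)\le3d'^{1/3}$. Use Lemma \ref{lem:sub} with $j=\lceil\log n/\log n_0\rceil=O(\log n/d')$, and keep $n$ of the nodes. This gives $\log\alpha(n,d)=O(\log n/d'^{2/3})=O(1+\log n/d^{2/3})$. In both cases the bound is $O(\Phi(n,d))$.
\end{proof}

\section{How Many Dimensions are Needed to Avoid Long Rankings?}\label{sec:dual}

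So far the dimension was given. We now prescribe the size of the longest consistent ranking and ask for the dimension. Let $d(n,t)$ be the least rank of a tournament $\bT$ on $n$ nodes with $\alpha(\bT)\le t$.

\begin{corollary}\label{cor:dim}\textbf{(Dimension Needed for Intransitivity)}
There is an absolute constant $C_0$ such that, for $n\ge3$ and integers $t$ with $(\log n)^{C_0}\le t\le n$,
\[
d(n,t)=\Theta\Big(\frac{\log^2n}{\log^3t}+\Big(\frac{\log n}{\log t}\Big)^{3/2}\Big).
\]
The lower bound holds for every $t\ge2$ for which such a tournament exists.
\end{corollary}

\begin{proof}
If $\alpha(n,d)\le t$, then Theorem \ref{thm:main} shows that $(\log^2n/d)^{1/3}$ and $\log n/d^{2/3}$ are both $O(\log t)$. This is the lower bound. Conversely, let $C$ be the constant of Theorem \ref{thm:main} and put $C_0=3C$. The displayed expression is at least $1$. If $d$ is a sufficiently large constant multiple of it, rounded up, then each of the three terms of $C\Phi(n,d)$ is at most $\frac13\log t$.
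\end{proof}

\textbf{Remark 1:} In the language of \cite{RVM}, the rank $d$ tournament class forbids every tournament $\bT$ on $n\ge3$ nodes with $\alpha(\bT)<e^{c\Phi(n,d)}$, and hence its entire flip class. Up to the constant $c$, no criterion that depends only on $n$ and $\alpha(\bT)$ can raise this threshold.

\subsection{Connections to Sign Rank}

The \emph{sign rank} of a sign matrix is the least rank of a real matrix with those strict signs. For a graph we prescribe positive entries on adjacent pairs and negative entries on distinct non-adjacent pairs, and leave the diagonal free. Let $g(n,d)$ be the largest number such that every graph on $n$ vertices of sign rank at most $d$ has a clique or an independent set of that size.

\begin{theorem}\label{thm:graphs}\textbf{(Ramsey Theorem for Sign Rank)}
For all $n\ge3$ and $d\ge2$ we have $\log g(n,d)=\Theta(\Phi(n,d))$.
\end{theorem}

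\begin{proof}
Let a graph be given by the signs of $\ip{u_a}{v_b}$, where $u_a,v_b\in\R^d$. The vectors $\bh_a=(u_a,v_a)$ and the matrix $\Omega=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ give, after perturbation, a configuration in dimension $2d$. A decomposable set $S$ induces a graph built from single vertices by disjoint unions and complete joins. By induction, the product of its clique number and its independence number is at least $|S|$. The lower bound follows from Theorem \ref{thm:lower} and the classical bound $g(n,d)\ge\max(2,\frac12\log_2n)$.

The upper bound is trivial for $d<4$. For $d\ge4$, let $\bM$ be a skew symmetric matrix of rank at most $\lfloor d/2\rfloor$ whose tournament on $[n]$ attains $\alpha(n,\lfloor d/2\rfloor)$. The matrix with entries $(b-a)M_{ab}$ is symmetric and has rank at most $d$. Every clique and every independent set of its graph is transitive in the tournament. So $g(n,d)\le\alpha(n,\lfloor d/2\rfloor)$, and Theorem \ref{thm:main} applies.
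\end{proof}

\textbf{Remark 2:} It follows that a graph on $n$ vertices whose cliques and independent sets have size $(\log n)^{O(1)}$ has sign rank $\Omega(\log^2n/(\log\log n)^3)$. Recursion with the theorem of \cite{APPRS} gives $\Omega(\log n/\log\log n)$. Thus the dimension of order $\log^2n$ used in \cite{MSX} is necessary, up to a factor $O((\log\log n)^3)$, for any Ramsey graph defined by thresholding inner products.

Finally we record the square root law that is contained in Section \ref{sec:charts}.

\begin{theorem}\textbf{(Nearly Monochromatic Rectangles)}
Let $d\ge2$ and $1\le L\le d$. Every sign matrix of sign rank at most $d$ has a rectangle of density at least $e^{-C\sqrt{dL}}$ in which all but at most an $e^{-L}$ fraction of the entries are equal.
\end{theorem}

\begin{proof}
If there are fewer than $d$ rows, take the entries of the majority sign in one row. Otherwise, the row and column vectors of a generic realization form a configuration with $\Omega=I$. Apply Lemmas \ref{lem:margin} and \ref{lem:conc} with $\rho=\sqrt{L/d}/100$.
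\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined, up to absolute constants in the exponent, how long a consistent ranking every $d$ dimensional preference model on $n$ nodes must contain, and the corresponding Ramsey function for graphs of sign rank $d$. Gaussian representations, substituted into themselves when $n$ is large, are extremal to this accuracy. We have not optimized the constants, and our results give no new information for small fixed ranks. The exact exponent for rank $4$ remains open, as does the existence of a limiting constant in front of $d^{-2/3}$.

\appendix
\section{Appendix}

\textbf{Proof of Lemma \ref{lem:conc}}
\begin{proof}
Call a pair $(R,z)$, consisting of a nonempty rectangle and a number $z>0$, \emph{admissible} if
\[
\E_R\,e^{-LN/z}\le e^{-2L}.
\]

\emph{Claim: Suppose that $\Pr_R[N\ge w]\ge e^{-\Lambda}$, where $w>0$ and $\Lambda\ge L$. Then there is a rectangle $R'\subseteq R$ of relative density at least $e^{-30\Lambda/w}$ such that $(R',w/6)$ is admissible.}

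Note that $w\le1$. Add one new coordinate to the vectors $x_a$ and a different one to the vectors $y_b$, so that all become unit vectors and $N$ is unchanged. Draw $j=\lceil6\pi\Lambda/w\rceil\le20\Lambda/w$ independent standard Gaussian vectors. Let $R'$ consist of the rows and columns of $R$ whose vectors have positive inner product with all of them. An entry with $N=u$ survives with probability $\varphi(u)^j$, where
\[
\varphi(u)=\frac14+\frac{\arcsin u}{2\pi}.
\]
Since $\varphi'\ge1/(2\pi)\ge\varphi/\pi$, we have $\varphi(u)\le\varphi(w)e^{-(w-u)/\pi}$ for $u\le w$. Put $f(u)=e^{-6Lu/w}$. For $u\ge w/2$ we have $f(u)\le e^{-3L}$, and for $u\le w/2$ we have
\[
\varphi(u)^jf(u)\le\varphi(w)^j\,e^{-6\Lambda+6(\Lambda-L)u/w}\le\varphi(w)^je^{-3\Lambda-3L}.
\]
Consider the random variables $\beta=|R'|/|R|$ and $F=|R|^{-1}\sum_{R'}f(N)$. Then $\E\beta\ge e^{-\Lambda}\varphi(w)^j$, and so
\[
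\E F\le e^{-3L}\,\E\beta+\varphi(w)^je^{-3\Lambda-3L}\le(1+e^{-2})e^{-3L}\,\E\beta\le\tfrac12e^{-2L}\,\E\beta .
\]
In some outcome, therefore,
\[
\beta-e^{2L}F\ge\tfrac12\E\beta\ge\tfrac12e^{-\Lambda}4^{-j}\ge e^{-30\Lambda/w}.
\]
This outcome has the required density and satisfies $F/\beta\le e^{-2L}$. The Claim follows.

There is a $w\ge\rho/2$ with $\Pr[N\ge w]\ge e^{-2w/\rho}$, since otherwise $\E N\le\rho/2+\int_{\rho/2}^\infty e^{-2w/\rho}\,dw<\rho$. The Claim with $\Lambda=2Lw/\rho$ gives an admissible pair with density at least $e^{-60L/\rho}$ and $z\ge\rho/12$.

Among all admissible pairs, choose one that maximizes
\[
\log(\text{density of }R)-\frac{100L}z .
\]
The maximum exists, because there are finitely many rectangles and for each of them the admissible values of $z$ form a relatively closed subset of $(0,1/2]$. The pair just constructed shows that the maximum is at least $-1260L/\rho$. So the maximizing pair has density at least $e^{-1260L/\rho}$ and $z\ge\rho/13$.

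Let $Z=N/z$ on this rectangle. Admissibility and Markov's inequality give $\Pr[Z\le1]\le e^{-L}$ and $\Pr[Z\le-u]\le e^{-uL}$ for $u\ge0$. Suppose that $\Pr[Z\ge u]\ge e^{-uL}$ for some $u\ge12$. The Claim with $w=uz$ and $\Lambda=uL$ gives an admissible pair $(R',z')$ with relative density at least $e^{-30L/z}$ and $z'\ge2z$. This raises the objective by at least $50L/z-30L/z>0$, a contradiction. Hence $\Pr[|Z|\ge u]\le2e^{-uL}$ for all $u\ge12$, and
\[
\E e^{L|Z|/2}\le e^{6L}+\int_{12}^\infty\frac L2e^{Lu/2}\cdot2e^{-uL}\,du\le2e^{6L}.\qedhere
\]
\end{proof}

\textbf{Proof of Lemma \ref{lem:cover}}
\begin{proof}
Write $x(a)=(x_1(a),\dots,x_m(a))\in\R^{md}$ and $t(a)=(t_1(a),\dots,t_m(a))$. Give $\R^{md}$ the seminorm $\|(z_1,\dots,z_m)\|=\max_j\|z_j\|_j$, which is at most $R$ times the Euclidean norm. We first divide $W$ into groups on each of which $x(a)$ is close to a single subspace of dimension at most $d$.

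For $t\in(0,\infty)^m$, let $P(t)$ be the $md\times d$ matrix obtained by stacking $t_1P_1,\dots,t_mP_m$. Let $\Pi(t)$ be the orthogonal projection onto its column space, so that $\Pi(t(a))x(a)=x(a)$. We may assume that some $P_j$ is nonzero. The kernel of $P(t)$ does not depend on $t$. Hence one fixed set of columns gives a basis of the column space for every $t$. If $P_0(t)$ is the submatrix on these columns, then
\[
\Pi=P_0(P_0^TP_0)^{-1}P_0^T .
\]
Each entry of $\Pi(t)$ lies in $[-1,1]$ and is a quotient of two polynomials in $t$ of degree at most $2d$, with positive denominator $\det(P_0^TP_0)$.

Let $q=\lceil4R^5/\theta\rceil$. Group the nodes $a$ according to how each entry of $\Pi(t(a))$ compares with each multiple of $1/q$ in $[-1,1]$. These comparisons are the signs of $(md)^2(2q+1)$ polynomials of degree at most $2d$ in $m$ variables. By (T3), there are at most $(R/\theta)^{Cm}$ groups.

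Fix a group, and let $\Pi$ be the projection of one of its members. For any member $a$, the entries of $\Pi(t(a))-\Pi$ have absolute value at most $1/q$, so its operator norm is at most $md/q$. Therefore
\[
\|x(a)-\Pi x(a)\|\le R\cdot\frac{md}q\cdot\sqrt m\,R\le\frac{R^5}q\le\frac\theta4 .
\]
The points $\Pi x(a)$ lie in a space of dimension at most $d$ and have diameter at most $3/2$. Take a maximal subset of them with pairwise distances greater than $\theta/4$. Comparing volumes of balls, in the quotient by the null space of the seminorm, shows that it has at most $(1+12/\theta)^d\le(13/\theta)^d$ points. Assign each $a$ to one of these points within distance $\theta/4$ of $\Pi x(a)$. On each resulting class, the vectors $x(a)$ have diameter at most $4\cdot\theta/4=\theta$.
\end{proof}

\end{document}
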